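\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Variable Metric Stochastic Approximation\\ without Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Sunehag, Trumpf,
Vishwanathan and Schraudolph that stochastic gradient descent with
variable metrics converges almost surely. The proof needs no martingale
convergence theorem, maximal inequality or stopping time. We show that
three non-negative series have finite expectation, and conclude with the
triangle inequality. We also supply the passage from function values to
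parameters, which the original proof leaves out.
\end{abstract}

\section{Introduction}

We first recall the updates under study and then describe the idea of the
proof.

\subsection{Stochastic Gradient Descent with Variable Metrics}

Suppose that a cost $C:\RR^n\to\RR$ is to be minimized, and that at time
$t$ we can observe only a noisy estimate $Y_t$ of its gradient at the
current parameter $w_t$. A variable metric method sets
\begin{equation}\label{eq:update}
w_{t+1}=w_t-a_tB_tY_t,\qquad t=1,2,\ldots,
\end{equation}
where the gains $a_t>0$ are given numbers and the scaling matrices $B_t$
are computed from earlier data. The main theorem of \citet{Sun09} says
that $w_t$ tends to the minimizer almost surely if the eigenvalues of
$B_t$ stay between two positive constants and $C$, $Y_t$ and $a_t$ satisfy
some natural conditions. The matrices need not converge and the cost need
not be convex.

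\subsection{Outline and Summary}

Think of $a_t$ as the duration of step $t$, and draw a small ball around
the minimizer with a shell around the ball. The usual descent estimate
shows that the expected time spent outside the ball is finite. In the shell
the mean speed is bounded, so the total distance travelled there is finite
too. The path therefore keeps returning to the ball. Eventually it has too
little distance left to cross the shell, and its steps are too short to
jump over it. Since this argument adds up \emph{lengths} of steps, it never
has to show that the noise cancels along a path. This is what makes
martingale theory unnecessary.

Section~\ref{sec:examples} illustrates the assumptions on the cost.
Section~\ref{sec:theory} reviews earlier arguments and then proves the
convergence theorem and the accompanying rate. Section~\ref{sec:qn}
concerns quasi-Newton methods, and Section~\ref{sec:conclusion} sums up
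what has been simplified.

\section{Examples}\label{sec:examples}

The costs we consider have a unique minimizer, a bounded Hessian, and a
gradient that can be small only where the cost is nearly minimal. Strongly
convex costs with bounded Hessian qualify. So does the non-convex function
$w^2+3\sin^2w$ of \citet{Kar16}.

The function $w^2e^{-w^2}$ has the first two properties but not the third.
Its values approach the minimum as $w\to\infty$, far from the minimizer
$0$. Thus uniqueness of the minimizer does not by itself turn convergence
of $C(w_t)$ into convergence of $w_t$. Lemma~\ref{lem:gap} shows that the
third property excludes such distant valleys.

\section{Stochastic Approximation Theory}\label{sec:theory}

The subject begins with \citet{RobMon51} and, in several variables, with
\citet{Blum54}. The supermartingale method of \citet{Gla65} and
\citet{RobSie71} has become a standard way to prove almost sure
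convergence, and it is the one used by \citet{Sun09}. Our proof differs
from theirs in two respects: a)~it replaces the Robbins--Siegmund theorem
by a first moment bound on path length; b)~it reaches the stated conclusion
$w_t\to w^*$, whereas theirs ends at $C(w_t)\to C(w^*)$.

\subsection{Earlier Arguments}

The Robbins--Siegmund theorem is proved by rescaling, compensating and
stopping a process so that Doob's convergence theorem applies; see
\citet{Wei26} for a recent account. \citet{KarVid23} use the
supermartingale method for a wider class of costs, and add a hypothesis on
the sublevel sets to obtain convergence of the parameters. \citet{Ner25}
avoid Doob's theorem. They construct a non-negative supermartingale and
apply Ville's maximal inequality to a concave function of it.

A second line of work rules out repeated crossings of a band, and we borrow
that idea. The closest precedent is the lemma that, for non-negative
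sequences, $\sum a_t=\infty$, $\sum a_tx_t<\infty$ and
$|x_{t+1}-x_t|=O(a_t)$ imply $x_t\to0$. See \citet{Alb98} and
\citet[Lemma~A.5]{Mai13}, who also gives a stochastic version. With
unbounded noise the bound on the increments is unavailable, and
\citet{BerTsi00}, \citet{Ora20} and \citet{LiMil22} control the accumulated
noise by martingale theory. Our observation is that a bound on the
conditional mean length of a step, inside the band only, is already enough.

Step~1 of our proof is the standard descent estimate
\citep[Section~4.3]{BCN18}. Lemma~\ref{lem:gap} is a statement of mountain
pass type \citep{AmbRab73}; \citet{Tho26} use a mountain pass theorem to
obtain related results on connected sublevel sets. We prove the lemma
directly, by a discrete form of the argument with basins of the steepest
descent flow found, for instance, in \citet{BarTer04}.

\subsection{Almost Sure Convergence with Scaling Matrices}

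Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\ldots$ be $\sigma$-fields
representing the available information, so that $w_t$ and $B_t$ are
$\mathcal F_t$-measurable, and write $\EE_t=\EE(\,\cdot\mid\mathcal F_t)$.
The expectation in C.4 below is conditional. \citet{Sun09} omit the
subscript there, but their bound depends on $w_t$ and their proof uses it
in this form.

\begin{theorem}[\citealp{Sun09}]\label{thm:main}
Suppose that $C:\RR^n\to\RR$ is twice differentiable and attains its
minimum at a single point $w^*$. Let $w_t$ follow \eqref{eq:update} with
symmetric $B_t$. Assume that there are constants $K,A,B$ and
$0<m<M<\infty$ such that
\begin{description}
\setlength{\itemsep}{0pt}
\item[C.1] $\EE_tY_t=\nabla C(w_t)$ for all $t$;
\item[C.2] $\|\nabla^2C(w)\|\le2K$ for all $w$;
\item[C.3] $\inf\{\|\nabla C(w)\|:C(w)-C(w^*)>\delta\}>0$ for all
  $\delta>0$;
\item[C.4] $\EE_t\|Y_t\|^2\le A+BC(w_t)$ for all $t$;
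\item[C.5] $mI\prec B_t\prec MI$ for all $t$;
\item[C.6] $\sum_ta_t^2<\infty$ and $\sum_ta_t=\infty$.
\end{description}
Then $w_t\to w^*$ almost surely.
\end{theorem}

We may take $K>0$. Translating $w$ and adding a constant to $C$, which
changes only $A$, we also arrange that $w^*=0$ and $C(0)=1$. By C.2 and
Taylor's theorem,
\begin{equation}\label{eq:taylor}
C(w+v)\le C(w)+\nabla C(w)^Tv+K\|v\|^2.
\end{equation}
In particular,
\begin{equation}\label{eq:segment}
C\Big(w-\frac{\theta}{2K}\nabla C(w)\Big)
\le C(w)-\frac{\theta}{4K}\|\nabla C(w)\|^2
\qquad(0\le\theta\le1),
\end{equation}
and hence $\|\nabla C\|^2\le4KC$. We first restate C.3 in terms of the
distance to the minimizer.

\begin{lemma}\label{lem:gap}
For each $r>0$ there is an $\varepsilon>0$ such that
$\|\nabla C(w)\|\ge\varepsilon$ whenever $\|w\|>r$.
\end{lemma}

\begin{proof}
Let $\eta>1$ be the minimum of $C$ on the sphere $\|w\|=r$. By C.3 there is
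an $\varepsilon>0$ with $\|\nabla C\|\ge\varepsilon$ on $\{C\ge\eta\}$. The
set $\{C<\eta\}$ consists of an open part $U$ inside the sphere and an open
part $V$ outside it. It suffices to show that $V$ is empty.

Iterate the continuous map $T(w)=w-\nabla C(w)/(2K)$. By
\eqref{eq:segment}, a step from $\{C\ge\eta\}$ lowers $C$ by at least
$\varepsilon^2/(4K)$, so every orbit reaches $U\cup V$. Also by
\eqref{eq:segment}, a step from $U\cup V$ follows a segment on which
$C<\eta$. This segment misses the sphere, so $T(U)\subseteq U$ and
$T(V)\subseteq V$. The open sets $\bigcup_{k\ge0}T^{-k}(U)$ and
$\bigcup_{k\ge0}T^{-k}(V)$ therefore cover $\RR^n$ and are disjoint. The
first contains $0$ and $\RR^n$ is connected, so the second is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $g_t=\nabla C(w_t)$, $d_t=\|w_{t+1}-w_t\|$ and $u_t=\EE C(w_t)$. We
may assume $u_1<\infty$: if $w_1$ is random, condition on the events
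$\{\|w_1\|\le k\}\in\mathcal F_1$. Since $C\ge1$, conditions C.4 and C.5
give
\begin{equation}\label{eq:step}
\EE_td_t^2\le b\,a_t^2\,C(w_t),\qquad b=M^2(|A|+|B|).
\end{equation}

\emph{Step 1: descent in the mean.} If $u_t<\infty$, then $g_t$ and $Y_t$
are square integrable, and C.1 and C.5 give
$\EE[g_t^TB_tY_t]=\EE[g_t^TB_tg_t]\ge m\EE\|g_t\|^2$. Taking expectations
in \eqref{eq:taylor} with $w=w_t$ and $v=-a_tB_tY_t$, we get
\begin{equation}\label{eq:descent}
u_{t+1}+ma_t\EE\|g_t\|^2\;\le\;u_t+K\EE d_t^2\;\le\;(1+Kba_t^2)\,u_t.
\end{equation}
By induction every $u_t$ is at most
$\bar u=u_1\exp(Kb\sum_ja_j^2)<\infty$. So $\sum_t\EE d_t^2<\infty$ by
\eqref{eq:step}, and summing the first inequality of \eqref{eq:descent}
gives $\sum_ta_t\EE\|g_t\|^2<\infty$.

\emph{Step 2: finite time gives finite length.} Fix $r>0$. By
Lemma~\ref{lem:gap},
\[
\sum_ta_t\PP(\|w_t\|>r)\le\varepsilon^{-2}\sum_ta_t\EE\|g_t\|^2<\infty.
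\]
Let $\ell_t=d_t\one\{r<\|w_t\|\le3r\}$. The event in this indicator belongs
to $\mathcal F_t$, and on it \eqref{eq:step} gives
$\EE_td_t\le(\EE_td_t^2)^{1/2}\le ca_t$, where
$c^2=b\max_{\|w\|\le3r}C(w)$. Hence
\begin{equation}\label{eq:length}
\EE\ell_t\le c\,a_t\PP(\|w_t\|>r).
\end{equation}
Thus the three non-negative series
\[
\sum_ta_t\one\{\|w_t\|>r\},\qquad\sum_td_t^2,\qquad\sum_t\ell_t
\]
have finite expectation, and so are finite almost surely.

\emph{Step 3: the path is trapped.} Fix an outcome for which all three are
finite. Since $\sum_ta_t=\infty$, the first series shows that
$\|w_s\|\le r$ for infinitely many $s$. By the other two we can take such
an $s$ with $d_t\le r$ for all $t\ge s$ and $\sum_{t\ge s}\ell_t\le r$. We
claim that
\[
\|w_t\|\le2r+\sum_{j=s}^{t-1}\ell_j\le3r\qquad\text{for all }t\ge s.
\]
This is true for $t=s$; suppose that it holds for $t$. If $\|w_t\|\le r$,
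then $\|w_{t+1}\|\le r+d_t\le2r$. Otherwise $r<\|w_t\|\le3r$, and then
$\|w_{t+1}\|\le\|w_t\|+\ell_t$. In both cases the claim holds for $t+1$.

So $\limsup_t\|w_t\|\le3r$ almost surely. Taking
$r=1,\frac12,\frac13,\ldots$ completes the proof.
\end{proof}

\begin{remark}\label{rem:needed}
Every proof of Theorem~\ref{thm:main} also proves Lemma~\ref{lem:gap}, so
the lemma is not a price paid for avoiding martingales. Indeed, the choice
$Y_t=g_t$, $B_t=I$, $a_t=1/(2Kt)$ satisfies C.1 and C.4--C.6. If $V$
contained a point, the run started there would stay in $V$ by
\eqref{eq:segment} and could not converge to $w^*$.
\end{remark}

\subsection{Rate of Convergence}

The $O(1/t)$ rate of \citet{Sun09} follows from Step~1 by the usual
induction for recursions of the type studied by \citet{Chu54}. Their
additional assumption $B=0$ is not needed.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, suppose that $\EE C(w_1)<\infty$,
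that $C(w_t)-C(w^*)\le D\|\nabla C(w_t)\|^2$ for some $D>0$ and all $t$,
and that $a_t=\tau/t$ with $\tau>D/m$. Then $\EE C(w_t)-C(w^*)=O(1/t)$.
\end{theorem}

\begin{proof}
Put $e_t=u_t-1$, $\alpha=m\tau/D>1$ and $\beta=Kb\bar u\tau^2$. By
\eqref{eq:descent}, $e_{t+1}\le(1-\alpha/t)e_t+\beta/t^2$. Fix an integer
$s\ge\alpha$ and let $Q=\max\{se_s,\beta/(\alpha-1)\}$. Then $e_s\le Q/s$,
and if $e_t\le Q/t$ for some $t\ge s$, then
\[
e_{t+1}\le\frac Qt-\frac{\alpha Q-\beta}{t^2}
\le\frac Qt-\frac Q{t^2}\le\frac Q{t+1}.\qedhere
\]
\end{proof}

\begin{remark}
\citet{Sun09} word their rate theorem as an equivalence with $1/t$, but
only the upper bound follows from the hypotheses. For $C(w)=w^2/2$,
$Y_t=w_t$, $B_t=1$, $w_1=1$, $m=D=1/2$ and $\tau=3/2$, the error has order
$t^{-3}$.
\end{remark}

\section{Application to Quasi-Newton Methods}\label{sec:qn}

Let $G_t$ be an estimate of the inverse Hessian that is built from earlier
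data and satisfies $0\preceq G_t\preceq\Lambda I$. For any $\gamma>0$ the
matrix $B_t=G_t+\gamma I$ satisfies C.5. This is how \citet{Sun09} apply
their theorem to the online (L)BFGS methods of \citet{Sch07}.

Our proof allows more freedom in the choice of $B_t$. It uses C.1, the
lower bound in C.5, and the symmetry and $\mathcal F_t$-measurability of
$B_t$ only to obtain
\begin{equation}\label{eq:average}
\EE[g_t^TB_tY_t]\ge m\EE\|g_t\|^2,
\end{equation}
an inequality between two numbers. Hence $w_t\to w^*$ almost surely
whenever $\EE C(w_1)<\infty$, $\|B_t\|\le M$, and C.2--C.4, C.6 and
\eqref{eq:average} hold. The matrix may then depend on the current sample,
and the update has to point downhill only on average over all histories.
The supermartingale proofs, in contrast, start from a descent inequality
conditional on each history.

\section{Conclusion}\label{sec:conclusion}

We have proved the variable metric convergence theorem under its original
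hypotheses and from first principles. The descent estimate is shared with
the earlier proofs, and Lemma~\ref{lem:gap} is contained in the statement
itself (Remark~\ref{rem:needed}). The simplification lies in what remains.
Where earlier proofs construct a martingale or supermartingale and appeal
to a convergence theorem or a maximal inequality, we use the one-line
estimate \eqref{eq:length} and an induction with two cases. The only fact
needed to pass from expectations to sample paths is that a non-negative
series with finite expectation is finite almost surely.

\end{document}
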